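\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Speed limits for the exact synchronization of parabolic systems with large couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a large coupling can shorten the minimal time in which $n$ heat equations are exactly synchronized by a control of bounded $L^2$ norm, acting on a non-dense open set $\omega$.

For a synchronizable system with constant coupling $\kappa A$, whose reduced matrix has decay rate $\alpha\kappa>0$, this time is at least $(\sqrt2\,r+o(1))/\sqrt{\alpha\kappa}$. Here $r$ is the largest distance to $\omega$ on the support of the slowest part of the initial state. The constant $\sqrt2$ is attained, for instance on an interval when that support contains a point farthest from $\omega$.

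For space-time dependent couplings of size $\kappa$ with zero row sums, the time is at least $c\kappa^{-2/3}$, unless the initial state is already synchronized outside $\overline\omega$. This exponent is optimal. Take a regular initial state with two strictly ordered components, and adapt to it symmetric conductances with values in $[\kappa,\kappa+\beta]$, $\beta\ge1$. The best time then has order $1/(\kappa^{1/2}+\beta^{2/3})$, on an interval if $n\ge3$ and on every smooth domain if $n\ge9$. For constant conductances, or for $n=2$, its order is $(\kappa+\beta)^{-1/2}$.
\end{abstract}

\section{Introduction}

\subsection{Synchronization and coupling strength}

The usual way to make a network synchronize faster is to strengthen its coupling. A stabilizing coupling of size $\kappa$ brings the components within any fixed tolerance of each other in a time $O(1/\kappa)$, with no control at all. Exact synchronization, introduced for wave equations by Li and Rao \cite{LR}, asks for more: the components must become equal in finite time and stay equal once the control is removed.

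Wang and Yan \cite{WY} posed the corresponding minimal time problem for heat equations with a constant coupling matrix. They determined when an optimal control exists, and they characterized it and the optimal time through a variational problem. The coupling is fixed in their work, and the size of the optimal time is not estimated. We determine here how far the coupling can reduce that time.

\subsection{Formulation of the problem}

Let $\Omega\subset\mathbb R^d$ be a bounded $C^2$ domain, $\omega\subset\Omega$ a nonempty open set, $n\geq2$ and $B\in\mathbb R^{n\times m}$. Given a bounded measurable real $n\times n$ matrix $A(x,t)$, consider
\begin{equation}\label{sys}
y_t-\Delta y+Ay=\chi_\omega Bu\ \text{ in }\Omega\times(0,\infty),\qquad
y|_{\partial\Omega}=0,\qquad y(0)=y_0\in L^2(\Omega)^n .
\end{equation}
Let $\one=(1,\dots,1)^\top$, and let $Q$ be the orthogonal projection onto $\one^\perp$. A control $u\in L^2(0,\infty;L^2(\Omega)^m)$ \emph{synchronizes at time $T$} if $u=0$ and $Qy=0$ on $[T,\infty)$. It then synchronizes at all later times too. For $M>0$, put
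\begin{align*}
N(T,y_0;A)&=\inf\{\|u\|:\ u\text{ synchronizes at time }T\},\\
T(M,y_0;A)&=\inf\{T\ge0:\ \text{some $u$ with $\|u\|\le M$ synchronizes at time }T\}.
\end{align*}
We use the following notation.
\begin{description}
\item[$(a_1)$] For a function $f$ on $\Omega$, let $\rho(f)=\sup\{\dist(x,\omega):x\in\supp f\}$, with $\rho(0)=0$. Let $\rho_\Omega=\sup_{x\in\Omega}\dist(x,\omega)$.
\item[$(a_2)$] For $\kappa\ge0$ and $\beta\ge1$, the class $\mathcal D(\kappa,\beta)$ consists of the diffusive couplings
\[
(Ay)_i=\sum_{j\ne i}c_{ij}(x,t)(y_i-y_j),\qquad \kappa\le c_{ij}=c_{ji}\le\kappa+\beta ,
\]
with measurable conductances $c_{ij}$. The choice $c_{ij}\equiv\kappa$ gives $A=n\kappa Q$.
\item[$(a_3)$] $\Lambda$ is the Dirichlet realization of $-\Delta$, with first eigenvalue $\lambda_1$ and first eigenfunction $e_1>0$. We write $P=\partial_t-\Delta$ and $P^*=-\partial_t-\Delta$. The symbol $|\cdot|$ denotes Euclidean and operator norms, and $\|\cdot\|$ denotes $L^2$ norms.
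\end{description}

\subsection{Aim, motivation and hypotheses}

{\bf Aim.} With $M$ and $y_0$ fixed, we seek lower bounds for $T(M,y_0;A)$ as $A$ becomes large, and examples that attain them.

\medskip
\noindent{\bf Motivation.} A strong coupling damps the differences between components, but a localized control must still reach what is left of them far from $\omega$. For a scalar equation with damping $\kappa$, known cost estimates give a control time $O(\kappa^{-1/2})$; see \cite{NTTV}.

The closest sharp results concern the scalar one-dimensional transport--diffusion equation with boundary control, which is conjugate to a damped heat equation. For negative speed, Lissy \cite{Li} bounded the normalized uniform control time from below by $2\sqrt2$. Koike and Laheurte \cite{KL} proved that it equals $2+2\sqrt2$. Our $\sqrt2$ is the one visible in these numbers. Those results concern the worst initial state for each value of the viscosity. We need a bound for one fixed state, for systems, and in any geometry.

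For variable coefficients, Meshkov \cite{Me} discovered that bounded complex potentials permit superexponential decay. Duyckaerts, Zhang and Zuazua \cite{DZZ} used his elliptic example to show that a matrix potential can make control very expensive. We ask the opposite question: how much can a variable coupling help? We know of no earlier answer for the minimal time.

\medskip
\noindent{\bf Hypotheses.} For constant $A$, it is proved in \cite[Theorem 3.1]{WY} that every initial state can be synchronized exactly when one of the following holds.
\begin{itemize}
\item[$(H_1)$] $A\one\in\mathbb R\one$ and $\operatorname{rank}(QB,QAB,\dots,QA^{n-2}B)=n-1$.
\item[$(H_2)$] $A\one\notin\mathbb R\one$ and $\operatorname{rank}(B,AB,\dots,A^{n-1}B)=n$.
\end{itemize}
Two more hypotheses appear in the statements on sharpness.
\begin{itemize}
\item[$(W_\ell)$] There are an open set $\omega'\subset\omega$ with $\dist(\omega',\Omega\setminus\omega)>0$ and a constant $C$ such that
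\[
\|w_0\|^2\le C\int_0^\ell\|\cos(s\sqrt\Lambda)w_0\|_{L^2(\omega')}^2\,ds\quad\text{for all }w_0\in L^2(\Omega).
\]
\item[$(O)$] $y_0\in(H^2\cap H^1_0)(\Omega)^n$, and for some $C>0$,
\[
|y_0|+|\Delta y_0|\le Ce_1,\qquad y_{0,1}-y_{0,2}\ge e_1/C .
\]
\end{itemize}
We record two facts about these hypotheses.
\begin{description}
\item[$(b_1)$] Under $(H_1)$ put $z=Qy$, $K=QA|_{\one^\perp}$ and $E=QB$. Under $(H_2)$ put $z=y$, $K=A$ and $E=B$. In both cases $(K,E)$ satisfies Kalman's rank condition, and the hypothesis persists when $A$ is replaced by $\kappa A$, $\kappa>0$. For the coupling $\kappa A$,
\begin{equation}\label{red}
Pz+\kappa Kz=\chi_\omega Eu,\qquad z(0)=z_0 .
\end{equation}
A control vanishing after $T$ synchronizes at time $T$ if and only if $z(T)=0$ \cite[Theorems 3.5 and 3.6]{WY}. (That paper uses a difference matrix with the same kernel as $Q$.)
\item[$(b_2)$] Let $d=1$, or let $\partial\Omega$ be analytic. Suppose that every generalized ray of some fixed length less than $2\ell$ meets a relatively open set $\omega'\subset\overline\Omega$. By \cite{BLR}, Dirichlet waves with data in $L^2\times H^{-1}$ are then observable in $L^2(\omega'\times(-\ell,\ell))$. Consequently $(W_\ell)$ holds for every $\ell>\rho_\Omega$ in two situations.

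If $\Omega$ is an interval, take $\omega'\Subset\omega$ such that $\max_{\overline\Omega}\dist(\cdot,\omega')<\ell$. If $\partial\Omega$ is analytic and $\Omega\setminus\omega$ is a closed ball, take for $\omega'$ the complement of a slightly larger closed ball.
\end{description}

\subsection{Plan of the paper}

Section 2 states the results. Section 3 contains four estimates for heat equations, and Section 4 turns them into bounds on the minimal norm. Section 5 constructs the fast couplings and completes the proofs. All parabolic equations on $\Omega$ carry the Dirichlet condition. The letters $c,C$ denote positive constants independent of the large parameters, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Main results}

The first theorem is set in the framework of \cite{WY}.

\begin{Theorem}\label{T1}
Let the constant pair $(A,B)$ satisfy $(H_1)$ or $(H_2)$. Suppose that the least real part $\alpha$ of an eigenvalue of $K$ is positive. Let $\Pi$ be the spectral projection of $K$ for the eigenvalues with real part $\alpha$. Fix $M>0$ and $y_0\in L^2(\Omega)^n$, and write $T_\kappa=T(M,y_0;\kappa A)$.
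\begin{itemize}
\item[$(i)$] For all $\Omega$ and $\omega$,
\[
\sqrt2\,\rho(\Pi z_0)\le\liminf_{\kappa\to\infty}\sqrt{\alpha\kappa}\,T_\kappa
\le\limsup_{\kappa\to\infty}\sqrt{\alpha\kappa}\,T_\kappa<\infty .
\]
\item[$(ii)$] Under $(W_\ell)$, the upper limit is at most $\sqrt2\,\ell$.
\item[$(iii)$] Suppose that $\Omega$ is an interval, or that $\partial\Omega$ is analytic and $\Omega\setminus\omega$ is a closed ball. If $\rho(\Pi z_0)=\rho_\Omega$, then
\[
\lim_{\kappa\to\infty}\sqrt{\alpha\kappa}\,T_\kappa=\sqrt2\,\rho_\Omega .
\]
\end{itemize}
\end{Theorem}

The second theorem covers all bounded couplings with zero row sums.

\begin{Theorem}\label{T2}
Let $M>0$, and suppose that $Qy_0$ does not vanish a.e. in $\Omega\setminus\overline\omega$. There is $c=c(\Omega,\omega,B,M,y_0)>0$ with the following property. If $\gamma\ge0$, $\beta\ge1$, and $A(x,t)\one=0$ and $|A(x,t)-\gamma Q|\le\beta$ a.e., then
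\[
T(M,y_0;A)\ge\frac{c}{\gamma^{1/2}+\beta^{2/3}} .
\]
\end{Theorem}

The third theorem shows that this bound is attained by diffusive couplings and a single control.

\begin{Theorem}\label{T3}
Let $\rho_\Omega>0$, $B=(1,0,\dots,0)^\top$ and $M>0$, and let $y_0$ satisfy $(O)$. The following estimates hold uniformly for $\kappa\ge0$ and $\beta\ge1$ with $\kappa+\beta$ sufficiently large.
\begin{itemize}
\item[$(i)$] The infimum of $T(M,y_0;A)$ over the constant matrices in $\mathcal D(\kappa,\beta)$ is $\asymp(\kappa+\beta)^{-1/2}$. If $n=2$, so is the infimum over all of $\mathcal D(\kappa,\beta)$.
\item[$(ii)$] If $\Omega$ is an interval and $n\ge3$, or if $\partial\Omega$ is $C^\infty$ and $n\ge9$, then
\[
\inf_{A\in\mathcal D(\kappa,\beta)}T(M,y_0;A)\asymp\frac1{\kappa^{1/2}+\beta^{2/3}} .
\]
\end{itemize}
\end{Theorem}

\begin{Remark}\rm
\begin{itemize}
\item[$(a)$] The limit in Theorem \ref{T1}$(iii)$ does not depend on $M$ or $B$. To leading order, one control satisfying the rank condition is as fast as $n$ controls.
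\item[$(b)$] Take $\beta=\varepsilon\kappa$ in Theorem \ref{T3}$(ii)$, with $\varepsilon>0$ fixed. An arbitrarily small relative modulation of the conductances lowers the time from order $\kappa^{-1/2}$ to order $\kappa^{-2/3}$. As $\kappa\to\infty$, modulation improves the order exactly when $\beta/\kappa^{3/4}\to\infty$.
\item[$(c)$] The couplings constructed for Theorem \ref{T3}$(ii)$ depend on $y_0$. We do not know whether the upper bound holds for all initial states, or when $d\ge2$ and $3\le n\le8$.
\end{itemize}
\end{Remark}

\section{Preliminaries}

\subsection{Two estimates for the damped heat equation}

We use repeatedly that $2(\re\sqrt w)^2=|w|+\re w$ and $2(\im\sqrt w)^2=|w|-\re w$.

The first lemma supplies the test function for Theorem \ref{T1}. Boulard, Hayat and Tr\'elat \cite{BHT} combine the packet $(\cosh(r\sqrt\Lambda)-1)e^{-s\Lambda}$ with finite speed of propagation. The additional point here is that damping by $\gamma$ allows a shift by $2\gamma$ under the square root. This shift produces the factor $\sqrt2$.

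\begin{Lemma}\label{packet}
Let $0<r<r'$ and $\gamma>0$, and let $g\in L^2(\Omega)$ satisfy $\dist(\supp g,\omega)\ge r'$. Define, by the functional calculus,
\[
\psi(s)=e^{-s(\Lambda+\gamma)}\cosh\big(r\sqrt{\Lambda+2\gamma}\big)g,\qquad s>0 .
\]
Then $\|\psi(s)\|_{L^2(\omega)}\le\|g\|/((r'-r)\sqrt\gamma)$ for all $s>0$.
\end{Lemma}

\begin{proof}
The function $F(k)=e^{-s(k^2+\gamma)}\cosh(r\sqrt{k^2+2\gamma})$ is even and entire, and it is a Schwartz function on $\mathbb R$. Put $\widehat F(t)=\int_{\mathbb R}F(k)e^{ikt}dk$. Fourier inversion and finite speed of propagation give
\begin{equation}\label{fsp}
\chi_\omega\psi(s)=\frac1\pi\int_{r'}^\infty\widehat F(t)\,\chi_\omega\cos(t\sqrt\Lambda)g\,dt .
\end{equation}

Fix $t>r$. We move the contour to the hyperbola $k=\xi+i\eta$, $\eta=\sqrt{\xi^2+\gamma}$. Between the two contours, $\re\sqrt{k^2+2\gamma}\le|\xi|+\sqrt{2\gamma}$, so
\[
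\log|F(k)e^{ikt}|\le-s(\xi^2-\eta^2+\gamma)-t\eta+r|\xi|+r\sqrt{2\gamma} .
\]
Choose $\theta\in(r/t,1)$. The right side is at most $-(\theta t-r)|\xi|+r\sqrt{2\gamma}$ if $\eta\ge\theta|\xi|$, and at most $-s(1-\theta^2)\xi^2+r|\xi|+r\sqrt{2\gamma}$ otherwise. The vertical segments therefore contribute nothing as $|\xi|\to\infty$.

On the hyperbola, $\re(k^2+\gamma)=0$ and $k^2+2\gamma=(\eta+i\xi)^2$. Thus $|F(k)|\le e^{r\eta}$, and $|dk|\le\sqrt2\,d\xi$. Hence
\[
\int_{r'}^\infty|\widehat F(t)|\,dt\le\sqrt2\int_{\mathbb R}\frac{e^{-(r'-r)\eta}}{\eta}\,d\xi\le\frac{2\sqrt2}{(r'-r)\sqrt\gamma}.
\]
Since $2\sqrt2<\pi$, the lemma follows from (\ref{fsp}).
\end{proof}

The matching estimate adapts the transmutation from heat to waves of Ervedoza and Zuazua \cite{EZ}.

\begin{Lemma}\label{trans}
Assume $(W_\ell)$ and let $\tau>\sqrt2\,\ell$. There are $c,C>0$ such that, for all large $\gamma$ and all $T\ge\tau/\sqrt\gamma$, every $\phi(t)=e^{-t(\Lambda+\gamma)}\phi_0$ satisfies
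\[
\|\phi(T)\|\le Ce^{-c\sqrt\gamma}\|\phi\|_{L^2(\omega'\times(0,T))}.
\]
\end{Lemma}

\begin{proof}
Choose $\ell'\in(\ell,\tau/\sqrt2)$. For $0\le s\le\ell$, the function
\[
F_s(\lambda)=\cos\big(s\sqrt{\lambda-\gamma}\big)\,e^{-\ell'\sqrt{\lambda+\gamma}}
\]
is holomorphic in $\re\lambda>0$. There $|\im\sqrt{\lambda-\gamma}|\le\re\sqrt{\lambda+\gamma}$, so
\[
|F_s(\lambda)|\le\exp\big(-(\ell'-\ell)\sqrt{|\im\lambda|/2}\big).
\]
By the Paley--Wiener theorem, $F_s$ is the Laplace transform of a function $k_s$ whose $L^2(0,\infty)$ norm is bounded independently of $s$ and $\gamma$. With $w_0=e^{-\ell'\sqrt{\Lambda+2\gamma}}\phi_0$, we have
\[
\cos(s\sqrt\Lambda)w_0=F_s(\Lambda+\gamma)\phi_0=\int_0^\infty k_s(t)\phi(t)\,dt .
\]
For $\gamma\ge1$, hypothesis $(W_\ell)$ now gives
\begin{equation}\label{w0}
\|w_0\|\le C\|\phi\|_{L^2(\omega'\times(0,\infty))}\le C\|\phi\|_{L^2(\omega'\times(0,T))}+C\|\phi(T)\| .
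\end{equation}
The function $\lambda\mapsto\ell'\sqrt{\lambda+2\gamma}-T(\lambda+\gamma)$ decreases on $[0,\infty)$. Therefore $\|\phi(T)\|\le e^{-(\tau-\sqrt2\ell')\sqrt\gamma}\|w_0\|$. Insert (\ref{w0}) and absorb its last term, which is possible for large $\gamma$.
\end{proof}

\subsection{A local form of the rank condition}

The next lemma recovers all components on $\omega'$ at a polynomial price, so that exponential constants are preserved. It uses the local energy argument known from cascade systems; see de Teresa \cite{dT}.

\begin{Lemma}\label{kalman}
Let $(K,E)$ be as in $(b_1)$, and let $\omega'\subset\omega$ satisfy $\dist(\omega',\Omega\setminus\omega)>0$. If $\kappa\ge1$, $0<h\le1/\kappa$ and $T>2h$, then every solution of $P\varphi+\kappa K^\top\varphi=0$ with $L^2$ initial value satisfies
\[
\|\varphi\|_{L^2(\omega'\times(h,T-h))}\le C(\kappa h)^{-2^n}\|E^\top\varphi\|_{L^2(\omega\times(0,T))},
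\]
where $C$ is independent of $\kappa$, $h$ and $T$.
\end{Lemma}

\begin{proof}
By density we may take $\varphi(0)\in H_0^1$. Choose a smooth $\theta$ with $0\le\theta\le1$, equal to $1$ on $\omega'$ and to $0$ on $\Omega\setminus\omega$. Put
\[
\zeta=\theta(x)\min\{1,t/h,(T-t)/h\},\qquad q=2^n,\qquad Y=\|\zeta^q\varphi\|,
\]
with norms taken over $\Omega\times(0,T)$. We may assume $Y>0$.

Multiplying the equation by $\zeta^{2q+2}\varphi$ gives $\|\zeta^{q+1}\nabla\varphi\|^2\le Ch^{-1}Y^2$. Hence $v=\zeta^{q+2}\varphi$ satisfies $\|Pv\|\le Ch^{-1}Y$. Since $v$ vanishes at $t=0$, at $t=T$ and on $\partial\Omega$, we have $\langle v_t,\Delta v\rangle=0$, and so $\|P^*v\|=\|Pv\|$. For $2\le a\le q$, the product rule gives
\begin{equation}\label{G}
|P^*(\zeta^av)|\le C\zeta^aG,\qquad
G=|P^*v|+h^{-1}\zeta^q|\varphi|+\zeta^{q+1}|\nabla\varphi|,
\end{equation}
and $\|G\|\le Ch^{-1}Y$.

For $0\le j\le n-1$, let
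\[
\psi_j=E^\top(K^\top)^j\varphi,\qquad a_j=q+2-2^{n-j},\qquad Y_j=\|\zeta^{a_j}\psi_j\| .
\]
Then $2\le a_j\le q$. For $j\le n-2$ we have $2a_{j+1}=a_j+q+2$ and $P\psi_j=-\kappa\psi_{j+1}$. Integration by parts and (\ref{G}) yield
\[
\kappa Y_{j+1}^2=-\big\langle\psi_j,E^\top(K^\top)^{j+1}P^*(\zeta^{a_j}v)\big\rangle\le Ch^{-1}Y_jY .
\]
By induction, $Y_j/Y\le C(\kappa h)^{-1}(Y_0/Y)^{2^{-j}}$. The rank condition gives $Y\le C\max_jY_j$. Thus $Y\le C(\kappa h)^{-2^n}Y_0$, which implies the assertion.
\end{proof}

\subsection{A weighted inequality}

The following inequality is a variant of the Gaussian-weight method for backward uniqueness; compare \cite{Po,ESS}. We average the Gaussian over its centre in order to treat initial states that are only in $L^2$.

\begin{Lemma}\label{carl}
Let $U\subset\mathbb R^d$ be a ball, $0<t_0<T$ and $a>0$. Put $\sigma=2T-t$, $s=\log(2T/\sigma)$, $\Phi=a(s+s^2/2)$ and
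\[
\Gamma(x,t)=\int_U(4\pi\sigma)^{-d/2}e^{-|x-x'|^2/(4\sigma)}dx' .
\]
Let $v\in H^1(t_0,T;L^2(\mathbb R^d))\cap L^2(t_0,T;H^2(\mathbb R^d))$ have bounded support and satisfy $v(T)=0$. Then
\[
\Big[e^{2\Phi}\!\int(a|v|^2-2T|\nabla v|^2)\Gamma\,dx\Big]_{t=t_0}
\le\int_{t_0}^T\!\!\int e^{2\Phi}\Big(\sigma|Pv|^2-\frac a\sigma|v|^2\Big)\Gamma\,dx\,dt .
\]
\end{Lemma}

\begin{proof}
Fix $x'$ and use the variables $\xi=(x-x')/\sqrt\sigma$ and $s$. Then $\sigma P=\partial_s+\mathcal L$, where $\mathcal L=-\Delta_\xi+\frac12\xi\cdot\nabla_\xi$. In $L^2((4\pi)^{-d/2}e^{-|\xi|^2/4}d\xi)$ this operator is symmetric, and $\langle\mathcal Lp,p\rangle=\sigma\|\nabla_xp\|^2$. For $p=e^\Phi v$,
\begin{align*}
\int\|e^\Phi\sigma Pv\|^2ds&=\int\|p_s+(\mathcal L-\Phi_s)p\|^2ds\ge2\int\langle p_s,(\mathcal L-\Phi_s)p\rangle\,ds\\
&=\langle(\Phi_s-\mathcal L)p,p\rangle\big|_{t=t_0}+a\int\|p\|^2ds .
\end{align*}
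Use $\Phi_s\ge a$, $\sigma\le2T$ and $ds=dt/\sigma$, and integrate over $x'\in U$.
\end{proof}

\section{Minimal norm control problem}

\subsection{Constant couplings}

\begin{Proposition}\label{low}
Fix a vector-valued $\zeta_0\in L^2(\Omega)$, and let $0<r<\rho(\zeta_0)$ and $\tau\ge r/(2\sqrt2)$. There is $c>0$ such that, for all large $\gamma$ and for $T=\tau/\sqrt\gamma$, the relations
\[
P\zeta+\gamma\zeta=\chi_\omega f,\qquad\zeta(0)=\zeta_0,\qquad\zeta(T)=0
\]
imply $\|f\|_{L^2(\Omega\times(0,T))}\ge c\exp((\sqrt2\,r-\tau)\sqrt\gamma)$.
\end{Proposition}

\begin{proof}
Choose $r'\in(r,\rho(\zeta_0))$. Let $g$ equal $\zeta_0$ where $\dist(x,\omega)\ge r'$, and $0$ elsewhere. Then $g\ne0$. Define $\psi$ componentwise by Lemma \ref{packet}. Test the equation with $\psi(T'-t)$, where $T'>T$, and let $T'\downarrow T$. For large $\gamma$ this gives $|\langle\zeta_0,\psi(T)\rangle|\le C\|f\|$.

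On the other hand,
\[
\psi(T)=e^{-\gamma T}\cosh(r\sqrt{2\gamma})\,G_\gamma(\Lambda)g,\qquad
G_\gamma(\lambda)=e^{-T\lambda}\frac{\cosh(r\sqrt{\lambda+2\gamma})}{\cosh(r\sqrt{2\gamma})}.
\]
Since $\cosh(a+b)\le e^b\cosh a$ for $b\geq0$, we have, for $\lambda\ge0$,
\[
e^{-T\lambda}\le G_\gamma(\lambda)\le\exp\Big(-T\lambda+\frac{r\lambda}{2\sqrt{2\gamma}}\Big)\le1 .
\]
Thus $G_\gamma(\Lambda)g\to g$ as $\gamma\to\infty$, and $\langle\zeta_0,G_\gamma(\Lambda)g\rangle\to\|g\|^2>0$. The assertion follows.
\end{proof}

\begin{Proposition}\label{up}
Under the assumptions of Theorem \ref{T1}, the following statements hold.
\begin{itemize}
\item[$(i)$] There is $C_0>0$, independent of $y_0$, such that for $\kappa\ge1$ and $0<T\le1$,
\[
N(T,y_0;\kappa A)\le\kappa^{C_0}\exp(C_0/T-\alpha\kappa T/2)\,\|z_0\| .
\]
\item[$(ii)$] If $(W_\ell)$ holds and $\tau>\sqrt2\,\ell$, then $N(\tau/\sqrt{\alpha\kappa},y_0;\kappa A)\to0$ as $\kappa\to\infty$.
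\end{itemize}
\end{Proposition}

\begin{proof}
Step 1. Reduction to a scalar equation.

Let $T\le1$ and $h=T/(4\kappa)$, and let $\omega'$ be as in Lemma \ref{kalman}. Suppose that
\begin{equation}\label{theta}
\|\phi(T)\|\le\Theta\|\phi\|_{L^2(\omega'\times(h,T-h))}
\end{equation}
whenever $P\phi+\gamma\phi=0$ with $\gamma\ge\alpha\kappa$. Let $P\varphi+\kappa K^\top\varphi=0$. For each real part $a$ of an eigenvalue of $K^\top$, let $\Pi_a$ be the spectral projection of $K^\top$ for the eigenvalues with that real part.

The function $e^{\kappa t(K^\top-a)}\Pi_a\varphi$ solves the scalar equation componentwise, with $\gamma=a\kappa$. The Jordan form gives $|e^{\pm\kappa t(K^\top-a)}\Pi_a|\le C\kappa^n$ for $0\le t\le1$. Apply (\ref{theta}), sum over $a$, and use Lemma \ref{kalman}:
\[
\|\varphi(T)\|\le C\kappa^{2n}T^{-2^n}\Theta\,\|E^\top\varphi\|_{L^2(\omega\times(0,T))}.
\]
By $(b_1)$ and the duality between observability and null controllability,
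\begin{equation}\label{dual}
N(T,y_0;\kappa A)\le C\kappa^{2n}T^{-2^n}\Theta\,\|z_0\| .
\end{equation}

Step 2. Choice of $\Theta$.

For every nonempty open $\omega'$ and $0<T\le1$, one has the classical estimate \cite{FZ}
\[
\|e^{-T\Lambda}\phi_0\|\le e^{C/T}\|e^{-t\Lambda}\phi_0\|_{L^2(\omega'\times(0,T))}.
\]
Applied to $e^{\gamma t}\phi$ on $(T/4,T/2)$, it gives (\ref{theta}) with $\Theta=\exp(C/T-\alpha\kappa T/2)$. Then (\ref{dual}) proves $(i)$.

For $(ii)$, let $T=\tau/\sqrt{\alpha\kappa}$ and choose $\tau'\in(\sqrt2\,\ell,\tau)$. For large $\kappa$ we have $T-2h\ge\tau'/\sqrt\gamma$ for all $\gamma\ge\alpha\kappa$. Lemma \ref{trans} on $(h,T-h)$ gives (\ref{theta}) with $\Theta=Ce^{-c\sqrt\kappa}$. The right side of (\ref{dual}) then tends to zero.
\end{proof}

\subsection{Variable couplings}

\begin{Proposition}\label{var}
Let $M$ and $y_0$ be as in Theorem \ref{T2}. There are $\varepsilon,T_0>0$ with the following property. Suppose that $\gamma\geq0$, $A\one=0$, $|A-\gamma Q|\le\beta$ and
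\begin{equation}\label{small}
0<T\le T_0,\qquad\gamma T^2\le\varepsilon,\qquad8\beta^2T^3\le\varepsilon .
\end{equation}
Then no control with $\|u\|\le M$ gives $Qy(T)=0$.
\end{Proposition}

\begin{proof}
Put $z_0=Qy_0$. Choose a ball $U$ of radius $\varrho$ on which $z_0\not\equiv0$, such that the closure of the concentric ball $3U$ lies in $\Omega\setminus\overline\omega$. Set $\varepsilon=\varrho^2/128$.

Suppose that such a control exists. Then $w=e^{\gamma t}Qy$ satisfies
\[
Pw+Vw=\chi_\omega e^{\gamma t}QBu,\qquad w(0)=z_0,\qquad w(T)=0,
\]
where $V=Q(A-\gamma Q)$ and $|V|\le\beta$. For $T\leq1$, the energy estimate gives
\begin{equation}\label{energy}
\sup_{t'\le t}\|w(t')\|^2+\int_0^t\|\nabla w\|^2\le Ce^{2(\beta+\gamma)t},\qquad0\le t\le T.
\end{equation}
Below, $o(1)$ refers to $T\to0$ and is uniform in $A,u,\gamma,\beta$ subject to (\ref{small}).

Step 1. Choice of a starting time.

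By (\ref{small}) and (\ref{energy}), $\|w(t)\|$ is bounded on $(0,T^2)$. Therefore
\[
\|Pw\|_{L^1(0,T^2;L^2)}\le C(\beta T^2+T)=o(1).
\]
So $w-e^{-t\Lambda}z_0$ is $o(1)$ in $L^\infty(0,T^2;L^2)\cap L^2(0,T^2;H^1)$. In particular $\int_0^{T^2}\|\nabla w\|^2=o(1)$. We can thus choose $t_0\in(0,T^2)$ with
\begin{equation}\label{start}
\|w(t_0)-z_0\|=o(1),\qquad T^2\|\nabla w(t_0)\|^2=o(1).
\end{equation}

Step 2. Use of the weighted inequality.

Take $\theta\in C_c^\infty(3U)$ with $\theta=1$ on $2U$, and put $v=\theta w$. Then
\[
Pv=-Vv+R,\qquad R=-2\nabla\theta\cdot\nabla w-w\Delta\theta .
\]
By parabolic regularity, Lemma \ref{carl} applies to the components of $v$. We take $a=\varepsilon/T$. Then $2\sigma\beta^2\le a/\sigma$ by (\ref{small}), so the term containing $Vv$ is absorbed. Since $0\le s\le\log2$, we also have $0\le\Phi\le a$. Hence
\begin{equation}\label{contra}
\Big[\int(a|v|^2-2T|\nabla v|^2)\Gamma\,dx\Big]_{t=t_0}\le4Te^{2a}\int_{t_0}^T\!\!\int|R|^2\Gamma\,dx\,dt .
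\end{equation}

We have $0\le\Gamma\le1$, and $\Gamma\to\chi_U$ a.e. as $T\to0$. By (\ref{start}), the left side of (\ref{contra}) equals $T^{-1}(\varepsilon\|z_0\|^2_{L^2(U)}+o(1))$, which tends to infinity.

The support of $R$ is at distance at least $\varrho$ from $U$. There
\[
\Gamma\le2^{d/2}e^{-\varrho^2/(8\sigma)}\le2^{d/2}e^{-8\varepsilon/T}.
\]
By (\ref{energy}), the right side of (\ref{contra}) is at most $C\exp(-4\varepsilon/T+2\beta T)$. This tends to zero because $\beta T\le CT^{-1/2}$. We obtain a contradiction if $T_0$ is small.
\end{proof}

\section{Proof of main results}

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}

\begin{proof}[Proof of Theorem \ref{T1}]
For the lower bound we may assume $\rho(\Pi z_0)>0$. Let $0<r<\rho(\Pi z_0)$, $r\le\tau<\sqrt2\,r$ and $\gamma=\alpha\kappa$. Suppose that $\|u\|\le M$ and that $u$ synchronizes at time $\tau/\sqrt\gamma\le1$. By (\ref{red}), the function $\zeta=e^{\kappa t(K-\alpha)}\Pi z$ satisfies the relations in Proposition \ref{low}, with
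\[
\zeta_0=\Pi z_0,\qquad f=e^{\kappa t(K-\alpha)}\Pi Eu .
\]
Here $\|f\|\le C\kappa^nM$, which contradicts that proposition for large $\kappa$. Hence $\liminf\sqrt{\alpha\kappa}\,T_\kappa\ge\tau$. Let $\tau\uparrow\sqrt2\,r$ and $r\uparrow\rho(\Pi z_0)$.

For the upper bound in $(i)$, use Proposition \ref{up}$(i)$ with $T=\tau/\sqrt{\alpha\kappa}$ and $\tau^2>2C_0$. The minimal norm then tends to zero. Proposition \ref{up}$(ii)$ gives $(ii)$. Finally, $(iii)$ follows from $(i)$, $(ii)$ and $(b_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For small $c$, the time $T=c/(\gamma^{1/2}+\beta^{2/3})$ satisfies (\ref{small}) for all $\gamma\ge0$ and $\beta\ge1$. Apply Proposition \ref{var}.
\end{proof}

\subsection{A rapidly decaying solution}

We now pass the solution through a sequence of higher and higher frequencies, where diffusion destroys it much faster than damping does. This idea is due to Meshkov \cite{Me}; Rowan \cite{Ro} gives a version for advection on tori. Our construction has to respect the Dirichlet condition, start from a given state, and keep track of the size of the coupling.

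\begin{Proposition}\label{cascade}
Let $\Omega$ and $n$ be as in Theorem \ref{T3}$(ii)$, and let $y_0$ satisfy $(O)$. There is $C_1$ such that, for each large integer $J$, one can find $t_J\le C_1J^{-2}$ and a function $w\in H^1(0,t_J;L^2)\cap L^2(0,t_J;H^2\cap H_0^1)$, with values in $\one^\perp$, satisfying
\[
w(0)=Qy_0,\qquad|Pw|\le C_1J^3|w|\ \text{ a.e.},\qquad\|w(t_J)\|\le C_1e^{-J^2/4}.
\]
\end{Proposition}

\begin{proof}
Put $b=J^3$. We join finitely many pieces, continuously in time, each satisfying
\begin{equation}\label{ineq}
|Pw|\le Cb|w|
\end{equation}
with one constant $C$. The clock is reset at the start of each piece. Multiplying a piece by a constant preserves (\ref{ineq}).

\medskip
Step 1. Passage to the first eigenfunction.

Let $\mathbf v=(1,-1,0,\dots,0)^\top/\sqrt2$, and take $w=(1-bt)Qy_0+bt\,e_1\mathbf v$ on $[0,1/b]$. By $(O)$, we have $w\cdot\mathbf v\ge ce_1$ and $|Pw|\le Cb\,e_1$. So (\ref{ineq}) holds, and the piece ends at $e_1\mathbf v$.

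\medskip
Step 2. The interval, with $n\ge3$.

Scaling changes only constants, so let $\Omega=(0,\pi)$. Write $s_k=\sin kx$, with $e_1=s_1$. We work in a plane in $\one^\perp$, with orthonormal coordinates in which $\mathbf v=(1,0)$.

We want to switch one mode on or off while another is present. The difficulty lies at the zeros of the second mode, and a corrector removes it. For positive integers $k,l$ with $l\le2k$, put $R=s_ls_k^2/(2k^2)$. Then
\[
R''-s_l=-\frac{l^2}{2k^2}s_ls_k^2+\frac{2l}{k}\cos(lx)\cos(kx)\,s_k-2s_ls_k^2 .
\]
Hence $|R''-s_l|\le8|s_k|$, and $|R|\le|s_k|/(2k^2)$. For a function $p(t)$, define $F_{l,k}[p]=p\,s_l+p'R$. We have
\[
(P-l^2)F_{l,k}[p]=p'(s_l-R''-l^2R)+p''R .
\]
Consequently,
\begin{equation}\label{switch}
|(P-l^2)F_{l,k}[p]|\le Cb|s_k|\qquad\text{if }k^2\ge b,\quad|p'|\le Cb,\quad|p''|\le Cb^2 .
\end{equation}
Let $h(s)=3s^2-2s^3$, so that $h(0)=0$, $h(1)=1$ and $h'(0)=h'(1)=0$. Put $k_j=\lceil\sqrt b\,\rceil+jJ$ for $0\le j\le J$.

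\emph{Creation of the mode $k=k_0$.} Take $w=(s_1,p\,s_k)$ with $p=(e^{bt}-1)/k$, until the time $\log(1+k)/b$, when $p=1$. Since $|s_k|\le ks_1$,
\[
|p's_k|\le b(|p\,s_k|+s_1).
\]
Together with $k^2\le4b$, this gives (\ref{ineq}).

\emph{Removal of the mode $1$.} Take $w=(F_{1,k}[1-h(bt)],s_k)$ on $[0,1/b]$, still with $k=k_0$. By (\ref{switch}), this piece satisfies (\ref{ineq}). It leads from $(s_1,s_k)$ to $(0,s_k)$.

\emph{Passage from $k=k_j$ to $l=k_{j+1}$.} Exchange the coordinates so that the state is a multiple of $(s_k,0)$. Take that multiple of
\[
w=\begin{cases}
\big(e^{-k^2t}s_k,\ e^{-l^2t}F_{l,k}[h(bt)]\big),&0\le t\le1/b,\\[2pt]
\big(e^{-k^2t}F_{k,l}[1-h(bt-1)],\ e^{-l^2t}s_l\big),&1/b\le t\le2/b .
\end{cases}
\]
We have $k\le l\le2k$ and $l^2-k^2=J(2k+J)\le5b$. So the two exponentials differ by a factor of at most $e^{10}$. On each half, one component solves the heat equation, and by (\ref{switch}) it bounds the error in the other. Thus (\ref{ineq}) holds. The piece ends at $e^{-2l^2/b}(0,s_l)$.

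After the $J$ passages, the amplitude is at most $\exp(-2J^{-1}\sum_{j=1}^Jj^2)\le e^{-2J^2/3}$. The elapsed time is $(2J+O(\log J))/b\le CJ^{-2}$.

\medskip
Step 3. A smooth domain, with $n\ge9$.

Choose two orthogonal four-dimensional subspaces of $\one^\perp$, with $\mathbf v$ as the first basis vector of the first one. Suppose that $Y,Y':\overline\Omega\to\mathbb R^4$ are smooth, vanish on $\partial\Omega$, and satisfy
\begin{equation}\label{pair}
|Y|\asymp|Y'|,\qquad|(\Delta+\lambda)Y|+|(\Delta+\lambda)Y'|\le Cb|Y| .
\end{equation}
Then $w=e^{-\lambda t}((1-bt)Y,\ bt\,Y')$ satisfies (\ref{ineq}) on $[0,1/b]$. It leads from $(Y,0)$ to $e^{-\lambda/b}(0,Y')$. It remains to find a suitable chain of such profiles; the two subspaces exchange roles after each link.

Let $\delta(x)=\dist(x,\partial\Omega)$. Fix $L_0\ge1$ such that $\delta$ is smooth on $\{\delta\le4/L_0\}$, and put $\mu=\exp(-\frac12\delta\Delta\delta)$ there. Take smooth functions $\eta_1,\eta_2$ with values in $[0,1]$ such that
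\[
\eta_1=0\text{ on }[0,1],\quad\eta_1=1\text{ on }[2,\infty),\qquad
\eta_2=1\text{ on }[0,2],\quad\eta_2=0\text{ on }[3,\infty).
\]
For $k\ge0$ and $L\ge L_0$, define a map into $\mathbb C\times\mathbb R^2=\mathbb R^4$ by
\[
Z_{k,L}=\Big(\eta_1(L\delta)e^{ikx_1},\ \ \mu\,\eta_2(L\delta)\sin k\delta,\ \ \mu\,\eta_2(L\delta)\,L\delta\cos k\delta\Big).
\]
We claim that, uniformly in $k$ and $L$,
\begin{equation}\label{Z}
|Z_{k,L}|\asymp\min\{1,|\sin k\delta|+L\delta\},\qquad
|(\Delta+k^2)Z_{k,L}|\le C(kL+L^2)|Z_{k,L}| .
\end{equation}
In the first relation the upper bound is immediate. The lower bound comes from the first entry where $L\delta\ge2$. Where $L\delta\le2$, it follows from $(L\delta)^2\le(L\delta\cos k\delta)^2+4\sin^2k\delta$.

For the second relation, consider first the region $L\delta\ge1$, where $|Z_{k,L}|\asymp1$. The phases have gradients of length $k$ and Laplacians of size $O(k)$. The first and second derivatives of the amplitudes are $O(L)$ and $O(L^2)$. This gives the bound there.

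In the region $L\delta\le1$ the first entry vanishes and $\eta_2=1$. The choice of $\mu$ gives $2\nabla\mu\cdot\nabla\delta+\mu\Delta\delta=O(\delta)$. Hence
\[
(\Delta+k^2)\big(\mu f(\delta)\big)=\mu(f''+k^2f)+O(\delta|f'|+|f|).
\]
For $f=\sin k\delta$ this is $O(k\delta)$. For $f=L\delta\cos k\delta$ we have $f''+k^2f=-2kL\sin k\delta$, and the remainder is $O((1+k)L\delta)$. This proves (\ref{Z}).

The chain begins with $(e_1,0,0,0)$. It continues with $Z_{0,L}$, where $L$ increases from $L_0$ to $J$ in $O(\log J)$ steps of ratio at most $2$. Hopf's lemma gives $e_1\asymp\delta$. So by (\ref{Z}), consecutive profiles satisfy (\ref{pair}) with $\lambda=0$.

The chain ends with $Z_{jJ,J}$, $0\le j\le J$. For $0\le j<J$,
\[
|\sin((j+1)J\delta)-\sin(jJ\delta)|\le J\delta,\qquad((j+1)J)^2-(jJ)^2\le2b .
\]
By (\ref{Z}), the pair $Z_{jJ,J}$, $Z_{(j+1)J,J}$ therefore satisfies (\ref{pair}) with $\lambda=(jJ)^2$. The final amplitude is $\exp(-J^{-1}\sum_{j<J}j^2)\le e^{-J^2/4}$ for large $J$. The elapsed time is $(J+O(\log J))/b\le CJ^{-2}$.
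\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Step 1. The constant coupling used for the control.

Let $A_0$ be the diffusive coupling of a path: $c_{i,i+1}=c_{i+1,i}=1$, and all other conductances vanish. It is tridiagonal with nonzero off-diagonal entries, so $(A_0,B)$ satisfies $(H_1)$. It is also positive definite on $\one^\perp$. Proposition \ref{up}$(i)$ with $\kappa=1$ gives
\begin{equation}\label{final}
N(\vartheta,\widetilde y_0;\gamma Q+A_0)\le e^{C_0/\vartheta}\|Q\widetilde y_0\|
\qquad(\gamma\ge0,\ 0<\vartheta\le1)
\end{equation}
for every $\widetilde y_0$. Indeed, to pass from $\gamma=0$ to $\gamma>0$, one multiplies the control and $Qy$ by $e^{-\gamma t}$.

Take $\gamma=n(\kappa+\beta-1)$, so that $\gamma Q+A_0\in\mathcal D(\kappa,\beta)$. Let the system evolve freely for the time $\vartheta=\sqrt{2C_0/\gamma}$, and then apply (\ref{final}). The cost is at most $e^{-C_0/\vartheta}\|Qy_0\|$, which is less than $M$ when $\kappa+\beta$ is large. Thus
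\begin{equation}\label{const}
T(M,y_0;\gamma Q+A_0)\le C(\kappa+\beta)^{-1/2}.
\end{equation}
This proves the upper bounds in $(i)$.

\medskip
Step 2. The lower bounds in $(i)$.

Let $A\in\mathcal D(\kappa,\beta)$ be constant, and now put $\gamma=n(\kappa+\beta)$. Then $0\le A\le\gamma Q$. The function $\zeta=e^{t(A-\gamma)}Qy$ solves $P\zeta+\gamma\zeta=\chi_\omega f$ with $|f|\le|u|$. By $(O)$, $\rho(Qy_0)=\rho_\Omega>0$. Proposition \ref{low} with $\tau=r=\rho_\Omega/2$ gives $T(M,y_0;A)\ge r/\sqrt\gamma$ for large $\gamma$, uniformly in $A$.

Now let $n=2$, and let $A\in\mathcal D(\kappa,\beta)$ be arbitrary. The difference $z=y_1-y_2$ solves $Pz+2c_{12}z=\chi_\omega u$, with $0\le2c_{12}\le\gamma$. Fix a ball compactly contained in $\Omega$, at distance $\varrho>0$ from $\omega$, and let $T\le1$.

By the comparison principle and $(O)$, the free part of $z(T)$ is at least $ce^{-(\gamma+\lambda_1)T}$ on this ball. The part due to the control is bounded in absolute value by $\int_0^Te^{-(T-t)\Lambda}\chi_\omega|u|\,dt$. On the ball, the Gaussian bound shows that this is at most $CMe^{-\varrho^2/(8T)}$. So $z(T)=0$ forces $\gamma T\ge\varrho^2/(8T)-C$, and hence $T\ge c\gamma^{-1/2}$.

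\medskip
Step 3. Proof of $(ii)$.

Every $A\in\mathcal D(\kappa,\beta)$ satisfies $A\one=0$ and $|A-n\kappa Q|\le n\beta$. The lower bound therefore follows from Theorem \ref{T2}. If $\kappa^{1/2}\ge\beta^{2/3}$, the upper bound follows from (\ref{const}). It remains to synchronize within the time $C\beta^{-2/3}$ when $\beta$ is large.

Take $w$ from Proposition \ref{cascade} with $J=\lfloor(\beta/(6C_1))^{1/3}\rfloor$, and put $f=-Pw$. Define
\[
V=\frac{fw^\top+wf^\top}{|w|^2}-\frac{(f\cdot w)\,ww^\top}{|w|^4}
\]
where $w\ne0$, and $V=0$ elsewhere. This matrix is symmetric, and a.e.
\[
V\one=0,\qquad Vw=-Pw,\qquad|V|\le3C_1J^3\le\beta/2 .
\]
On $(0,t_J)$ choose $u=0$ and
\[
c_{ij}=\kappa+\beta/2-V_{ij}\in[\kappa,\kappa+\beta]\qquad(i\ne j).
\]
Then $A=n(\kappa+\beta/2)Q+V$. By uniqueness, $Qy=e^{-n(\kappa+\beta/2)t}w$, and so $\|Qy(t_J)\|\le C_1e^{-J^2/4}$.

For $t>t_J$ take $A=n\kappa Q+A_0$, and apply (\ref{final}) with $\vartheta=8C_0J^{-2}$. The cost is at most $C_1e^{-J^2/8}$, which is less than $M$ for large $\beta$. The resulting coupling belongs to $\mathcal D(\kappa,\beta)$, and
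\[
T(M,y_0;A)\le t_J+\vartheta\le C\beta^{-2/3}. \qedhere
\]
\end{proof}

\end{document}
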